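# INTERIOR POINT CONTINUOUS TRAJECTORIES FOR SEMIDEFINITE PROGRAMMING: A GAP IN THE SCALING EXPONENTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** For every $\gamma\ge\frac12$, the dynamical system $\dot x=-\mathrm{diag}(x)^{2\gamma}\nabla f(x)$ is known to solve nonnegatively constrained convex quadratic programs with a nonempty bounded optimal set. We determine which of these exponents remain valid for its matrix form, $\dot X=-X^{\gamma}(\nabla f(X)-\mathcal A^*y)X^{\gamma}$. The objective tends to the optimal value from every interior point of every linear semidefinite program with a nonempty bounded optimal set if and only if $\gamma=1$ or $\gamma\ge2$. For $\gamma\ge 2$ this extends to convex analytic objectives, with error $O(t^{-1/(2\gamma-1)})$ and without nondegeneracy or strict complementarity. For each $\gamma\in(1,2)$ we construct a linear semidefinite program in eight variables on which an open set of trajectories converges to a non-optimal point. For $\gamma<1$, matrices of order two suffice for failure.

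**Key words:** *semidefinite programming, dynamical system, interior point method, affine scaling*

**Mathematics Subject Classification:** *90C22, 90C51, 37N40, 03C64*

## 1 Introduction

We consider the convex semidefinite program

$$\begin{array}{ll}\min & f(X)\\ s.t. & \mathcal AX=b,\quad X\succeq0,\end{array}\tag{SDP}$$

where $X$ is a real symmetric $n\times n$ matrix and $\mathcal A$ is a surjective linear map. The equality constraints may be absent. Let $\mathcal F$ be the feasible set, $\mathcal F^\circ$ the set of its positive definite elements, and $f^*$ the optimal value.

**Assumption 1.1.** *The set $\mathcal F^\circ$ is nonempty, $f$ is convex on $\mathcal F$ and real analytic on a neighborhood of $\mathcal F$, and the optimal set is nonempty and bounded.*

For vector problems, Yue, Liao and Qian [18] studied the system

$$\frac{dx}{dt}=-\mathrm{diag}(x)^{2\gamma}\nabla f(x),\qquad x(0)>0.\tag{1.1}$$

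They proved that for every $\gamma\ge\frac12$ its trajectories converge to a minimizer of a convex quadratic $f$ over $x\ge0$, if the optimal set is nonempty and bounded. The direction is that of Tseng, Bomze and Schachinger [17]; see also Saigal [16]. It includes the Lotka–Volterra or replicator scaling ($\gamma=\frac12$) and affine scaling ($\gamma=1$) [1].

For vectors, the exponent has no effect on whether the optimal value is reached. System (1.1) is the gradient flow of a Hessian metric, so the argument of Alvarez, Bolte and Brahic [2] applies, also under equality constraints; see [15] for related trajectories.

The corresponding system for (SDP) is

$$\frac{dX}{dt}=-X^{\gamma}\big(\nabla f(X)-\mathcal A^*y\big)X^{\gamma},\qquad X(0)=X^0\in\mathcal F^\circ,\tag{1.2}$$

where $y=y(X)$ is determined by $\mathcal A\dot X=0$. It reduces to (1.1) when the constraints say that $X$ is diagonal. For integer $\gamma$ and no equality constraints, the scaling needs only matrix products.

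For $\gamma=1$, (1.2) defines the affine scaling trajectory [6]. It reaches the optimal value by [2], although Muramatsu [14] showed that the discrete algorithm can fail. For $\gamma\ne1$ the underlying matrix metric is no longer a Hessian, and that argument is lost. To our knowledge, optimality has not been decided for any such exponent. We decide it for all of them.

**Theorem 1.2.** *Let $\gamma\ge\frac12$.*

*(a) Suppose that $\gamma=1$ or $\gamma\ge2$, and that Assumption 1.1 holds. Then every solution of (1.2) exists for all $t\ge0$, satisfies $f(X(t))\to f^*$, and has only optimal cluster points. If $\gamma\ge2$, then $f(X(t))-f^*=O(t^{-1/(2\gamma-1)})$.*

*(b) Suppose that $\gamma<1$ or $1<\gamma<2$. Then there are an instance of (SDP) with linear $f$ and compact $\mathcal F$, and a nonempty relatively open set of starting points in $\mathcal F^\circ$, for which $\lim_{t\to\infty}f(X(t))>f^*$.*

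The proof for $\gamma\ge2$ adapts the comparison of characteristic exponents that Kurdyka, Mostowski and Parusiński [12] introduced for Thom's gradient conjecture. Versions of that conjecture at infinity, for the Euclidean metric, are treated in [7, 4]. Here we show that all definable arcs reach the boundary radially when $\gamma\ge2$, and that this is incompatible with a non-optimal limiting value.

The failure for $1<\gamma<2$ is caused by a spiral. Grandjean [8] found spiralling gradient trajectories for singular plane metrics, and Bolte and Pauwels [3] constructed nonconvergent trajectories in smooth convex optimization. In our example the metric is prescribed, the data are linear, and the optimal value itself is missed.

Section 2 proves part (a). Section 3 treats $1<\gamma<2$, and Section 4 gives two small examples for $\gamma<1$. Section 5 concludes.

We write $\mathcal S^n$ and $\mathcal S^n_{++}$ for the symmetric and the positive definite matrices, $\|\cdot\|$ for the Frobenius norm, $[A,B]=AB-BA$, and $A\oplus B$ for a block diagonal matrix. For $X\succ0$ put

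$$\langle H,H'\rangle_X=\mathrm{tr}(X^{-\gamma}HX^{-\gamma}H'),\qquad \|H\|_X=\|X^{-\gamma/2}HX^{-\gamma/2}\|.$$

This metric belongs to the family studied in [10]. The right-hand side of (1.2) is $-\mathrm{grad}f$, where the gradient is taken on $\mathcal F^\circ$ in this metric.

## 2 The Dynamical System for $\gamma=1$ and $\gamma\ge2$

Assumption 1.1 is in force in this section. By convexity, the level set $\mathcal K=\{X\in\mathcal F: f(X)\le f(X^0)\}$ is compact, and

$$\langle \mathrm{grad}f(X),Z-X\rangle_X\le f(Z)-f(X)\qquad (X\in\mathcal F^\circ,\ Z\in\mathcal F).\tag{2.1}$$

Put $g(X)=\|\mathrm{grad}f(X)\|_X$, so that $\frac{d}{dt}f(X(t))=-g^2$.

### 2.1 Existence and feasibility of trajectory (1.2)

**Theorem 2.1.** *For $\gamma\ge1$, (1.2) has a unique solution in $\mathcal F^\circ$ on $[0,+\infty)$.*

*Proof.* The vector field is smooth on $\mathcal F^\circ$. The maximal solution stays in $\mathcal K$ and satisfies $\int g^2dt<\infty$. Moreover,

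$$\Big|\frac d{dt}\log\det X\Big|=|\langle X^{2\gamma-1},\dot X\rangle_X|\le\|X^{\gamma-1}\|\,g.$$

Hence on bounded time intervals the solution stays in a compact subset of $\mathcal F^\circ$. □

Let $f_\infty=\lim_{t\to\infty} f(X(t))$. The next result is known [2]; we include its short proof.

**Theorem 2.2.** *If $\gamma=1$, then $f_\infty=f^*$.*

*Proof.* For $Z\in\mathcal F^\circ$, the function $\mathrm{tr}(X^{-1}Z)+\log\det X$ is bounded below by $n+\log\det Z$. Its derivative along (1.2) is the left-hand side of (2.1), which is at most $f(Z)-f_\infty$. Thus $f_\infty\le f(Z)$. The claim follows since $\mathcal F^\circ$ is dense in $\mathcal F$. □

In the rest of this section $\gamma\ge2$. If $g(X^0)=0$, the trajectory is constant and optimal by (2.1). We may therefore assume that $g(X(t))>0$ for all $t$.

### 2.2 The radial direction of definable arcs

Below, *definable* refers to the real field with restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded [13]. The map $X\mapsto X^\gamma$ and the restrictions of $f$ and $\nabla f$ to $\mathcal K$ are definable. We need two standard facts.

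**Lemma 2.3** ([5, 13]). *(i) Every definable family of nonempty sets has a definable selection. In particular, if a positive definable function has infimum $0$ on a definable set, then it tends to $0$ along a definable arc $X(s)$, $s\downarrow0$, in that set.*

*(ii) A definable function $u$ on $(0,s_0)$ is $C^1$ near $0$. Either it vanishes near $0$, or $u\sim cs^p$ and $su'/u\to p$ for some $c\ne0$ and real $p$. In particular, $su'\to0$ if $u$ is bounded.*

Define

$$\ell(X)=(\mathrm{tr}\,X^{2-2\gamma})^{1/(2-2\gamma)},\qquad \hat X=\ell^{\gamma-1}X.$$

Then $n^{-1/(2\gamma-2)}\lambda_{\min}(X)\le\ell\le\lambda_{\min}(X)$, and direct calculation gives

$$\|\hat X\|_X=1,\qquad d\ell(H)=\ell^{\gamma}\langle\hat X,H\rangle_X.\tag{2.2}$$

**Lemma 2.4.** *Let $X(s)$ be a bounded definable arc in $\mathcal S^n_{++}$ with $\ell(X(s))\sim cs^p$. Then*

$$\|s\,\ell^{\gamma-1}X'-p\hat X\|_X\to0\qquad(s\downarrow0).$$

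*Proof.* Choose a definable decomposition $X=Q\,\mathrm{diag}(\lambda_i)\,Q^T$ with $Q$ orthogonal. By Lemma 2.3, $sQ'\to0$ and $\lambda_i\sim c_is^{p_i}$, where $\max_ip_i=p$. So $Q^T(sX'-pX)Q$ has diagonal entries $(p_i-p+o(1))\lambda_i$ and off-diagonal entries $o(1)(\lambda_i-\lambda_j)$. We must show that these entries tend to zero after multiplication by $\ell^{\gamma-1}(\lambda_i\lambda_j)^{-\gamma/2}$.

On the diagonal we obtain $(p_i-p+o(1))(\ell/\lambda_i)^{\gamma-1}$. This tends to zero, because either $p_i=p$ or $\ell/\lambda_i\to0$. Off the diagonal, for $\lambda_i\ge\lambda_j$, the condition $\gamma\ge2$ gives

$$\ell^{\gamma-1}\frac{\lambda_i-\lambda_j}{(\lambda_i\lambda_j)^{\gamma/2}}\le\ell^{\gamma-1}\lambda_i^{1-\gamma/2}\lambda_j^{-\gamma/2}\le1.\tag{2.3}$$

This proves the lemma. □

Put $\varphi=f-f_\infty$. The trajectory lies in the definable set

$$\mathcal D=\{X\in\mathcal K\cap\mathcal F^\circ:\ \varphi>0,\ g>0\}.$$

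On $\mathcal D$ define

$$\rho=\frac{\varphi\,\ell^{\gamma-1}}{g}>0,\qquad \sigma=\frac{\langle\hat X,\mathrm{grad}f\rangle_X}{g}\in[-1,1].$$

**Lemma 2.5.** *Along a definable arc in $\mathcal D$ with $\ell\sim cs^p$ and $\varphi\sim c's^q$, where $q>0$, we have*

$$\rho=\frac pq\,\sigma+o(1).\tag{2.4}$$

*Moreover, there is a constant $\rho_0$ such that $\rho\le\rho_0$ at all points of $\mathcal D$ where $\varphi$ is sufficiently small.*

*Proof.* The arc is feasible, so Lemma 2.4 gives

$$(q+o(1))\varphi=s\varphi'=\langle\mathrm{grad}f,sX'\rangle_X=g\,\ell^{1-\gamma}(p\sigma+o(1)).$$

This is (2.4). If $\rho_0$ did not exist, then $\varphi+1/\rho$ would tend to zero along a definable arc in $\mathcal D$, contradicting (2.4). □

### 2.3 Optimality and cluster points of trajectory (1.2)

Fix $Z\in\mathcal F^\circ$. We have $\langle\hat X,Z-X\rangle_X=\ell^{\gamma-1}\mathrm{tr}(X^{1-2\gamma}Z)-\ell^{1-\gamma}$. Hence there are $c_1,c_2>0$ such that, on $\mathcal D$,

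$$\|Z-X\|_X\le c_1\ell^{-\gamma},\qquad \langle\hat X,Z-X\rangle_X\ge c_2\ell^{-\gamma}\ \text{ if $\ell$ is small}.\tag{2.5}$$

**Lemma 2.6.** *Let $\Delta=\max\{f(Z)-f_\infty,0\}$ and $M>\rho_0\Delta/c_2$. Then $\varphi(X(t))\le M\ell(X(t))$ for all large $t$.*

*Proof.* Consider a point of $\mathcal D$ at which $\varphi$ is small and $\ell\le\varphi/M$. There $1/g\le\rho_0\ell^{-\gamma}/M$. By (2.1) and (2.5),

$$\big\langle\hat X-g^{-1}\mathrm{grad}f,\ Z-X\big\rangle_X\ge(c_2-\rho_0\Delta/M)\,\ell^{-\gamma}.$$

So the unit vectors $\hat X$ and $g^{-1}\mathrm{grad}f$ are at distance at least $(c_2-\rho_0\Delta/M)/c_1$. Thus $\sigma\le\kappa$ at all such points, for a constant $\kappa\in(0,1)$.

For $m>1$ let $\mathcal D_m=\{X\in\mathcal D:\varphi^m\le\ell\le\varphi/M\}$. Along a definable arc in $\mathcal D_m$ with $\varphi\to0$, we have $1\le p/q\le m$. Since $\rho>0$, (2.4) shows that $\lim\sigma\in[0,\kappa]$, and hence that $\lim\rho\sigma\le m\kappa^2$. By Lemma 2.3(i),

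$$\rho\sigma\le m\kappa\quad\text{on }\mathcal D_m\text{ wherever $\varphi$ is sufficiently small}.\tag{2.6}$$

Parametrize the trajectory by $u=-\log\varphi$, which increases to $+\infty$, and put $v=-\log\ell$. By (2.2), $dv/du=\rho\sigma$. Lemma 2.5 shows that $v\le mu$ for large $u$, with $m=\rho_0+1$.

Suppose now that $v\le mu$ for large $u$, with some $m>1$. By (2.6), for large $u$,

$$\frac{dv}{du}\le m\kappa\qquad\text{whenever } v\ge u+\log M.$$

If $m\kappa\ge1$, it follows that $v-m\kappa u$ is bounded above. We may then replace $m$ by $m\sqrt\kappa>1$. After finitely many replacements we have $m\kappa<1$. Then $v-u$ decreases at a fixed positive rate as long as it is at least $\log M$. So eventually $v-u\le\log M$, which is the assertion. □

**Theorem 2.7.** *If $\gamma\ge2$, then $f_\infty=f^*$ and $f(X(t))-f^*=O(t^{-1/(2\gamma-1)})$.*

*Proof.* Suppose that $f_\infty>f^*$, and choose $Z\in\mathcal F^\circ$ with $f(Z)<f_\infty$. By (2.1) and (2.5), $g\ge c\,\ell^\gamma$ along the trajectory for some $c>0$. Since $g^2$ is integrable, $\liminf_{t\to\infty}\ell=0$. By (2.2),

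$$|\dot\ell|\le\ell^\gamma g\le g^2/c=-\dot\varphi/c.$$

Integration gives $c\,\ell\le\varphi$ for all $t$. But $\Delta=0$, so Lemma 2.6 applies with $M=c/2$. This is a contradiction, and therefore $f_\infty=f^*$.

Now apply Lemma 2.6 with any $Z\in\mathcal F^\circ$ and a sufficiently large $M$. For large $t$,

$$g\ge\varphi\,\ell^{\gamma-1}/\rho_0\ge M^{1-\gamma}\varphi^\gamma/\rho_0.$$

Hence $\dot\varphi\le-c'\varphi^{2\gamma}$ for some $c'>0$, which gives the rate. □

This proves Theorem 1.2(a). The problem $\min\{x:x\ge0\}$ shows that the exponent in the rate is sharp. The proof also shows that a different symmetrization works in the range $1<\gamma<2$.

**Corollary 2.8.** *For every $\gamma>1$, the conclusions of Theorems 2.1 and 2.7 hold for the system*

$$\dot X=-\tfrac12(X^{2\gamma}S+SX^{2\gamma}),\qquad S=\nabla f(X)-\mathcal A^*y,\qquad \mathcal A\dot X=0.$$

*Proof.* This is the gradient flow for the metric with weights $2/(\lambda_i^{2\gamma}+\lambda_j^{2\gamma})$, instead of $(\lambda_i\lambda_j)^{-\gamma}$, in an eigenbasis of $X$. The diagonal weights are unchanged, and all weights are at most $\ell^{-2\gamma}$. So Theorem 2.1, (2.2) and (2.5) persist. The condition $\gamma\ge2$ was used only in (2.3), whose left-hand side is now replaced by a quantity bounded by $\sqrt2(\ell/\lambda_i)^{\gamma-1}\le\sqrt2$. □

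## 3 The Dynamical System for $1<\gamma<2$

Fix $\gamma\in(1,2)$ and an even integer $k$ with

$$2<k(2-\gamma)<4.\tag{3.1}$$

Such a $k$ exists because the admissible interval has length greater than $2$. Necessarily $k\ge4$.

In our program, a variable $z\in R^2$ spirals to the origin while the smallest eigenvalues of $X$ have order $|z|^k$. The motion of $z$ rotates one small block of $X$. Through the metric, this rotation compresses a second small block, even when the objective favors its growth. The anisotropy of the second block in turn keeps $z$ turning.

Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$ and $R=e^{\theta J}$. The same letters denote direct sums of copies of these matrices. We write $z=r(\cos\theta,\sin\theta)^T$.

### 3.1 A reduced system and its trapping region

For $V=(V_1,V_2)\in(\mathcal S^2_{++})^2$, let $\omega_0(V)$ be the ratio of the $(1,2)$ entry to the $(2,2)$ entry of $V_1^{-\gamma}+V_2^{-\gamma}$.

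**Lemma 3.1.** *There are $G\in\mathcal S^2_{++}$ and a solid closed ellipsoid $\mathcal E\subset(\mathcal S^2_{++})^2$ such that the vector field*

$$V_j'=kV_j-\omega_0(V)\big([J,V_j]+V_j^\gamma GV_j^\gamma\big),\qquad j=1,2,\tag{3.2}$$

*points strictly inward on $\partial\mathcal E$.*

*Proof.* For small $\delta>0$, define $V_*$ and $G$ by

$$V_*^{-\gamma}=\begin{pmatrix}1&\delta\\ \delta&1\end{pmatrix},\qquad \delta\big([J,V_*]+V_*^\gamma GV_*^\gamma\big)=kV_*.$$

Then $V_*=I+O(\delta)$ and $\delta G=kI+O(\delta)\succ0$. The point $(V_*,V_*)$ is an equilibrium with $\omega_0=\delta$. The Jacobian there maps $H=(H_1,H_2)$ to the pair with components

$$\mathcal TH_j-\frac k\delta\,d\omega_0(H)\,V_*.$$

Here $\mathcal T$ is the derivative at $V_*$ of $Y\mapsto kY-\delta[J,Y]-\delta Y^\gamma GY^\gamma$.

We have $\mathcal T=(1-2\gamma)k\,\mathrm{Id}+O(\delta)$. By homogeneity,

$$\mathcal TV_*=(1-2\gamma)(kV_*-\delta[J,V_*])=(1-2\gamma)kV_*+O(\delta^2).$$

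Also, $d\omega_0=O(1)$, and $d\omega_0$ vanishes on pairs of multiples of $V_*$. Split $(\mathcal S^2)^2$ into such pairs and pairs of traceless matrices. The Jacobian then has the form

$$(1-2\gamma)k\,\mathrm{Id}+\begin{pmatrix}O(\delta^2)&O(\delta^{-1})\\ O(\delta^2)&O(\delta)\end{pmatrix}.$$

Multiplying the first group of coordinates by $\delta^{3/2}$ makes the second term $O(\delta^{1/2})$. So all eigenvalues have negative real part for small $\delta$. Take for $\mathcal E$ a small sublevel set of a strict quadratic Lyapunov function. □

We call $(P,\mathcal W)$ a *pump* if $P\in\mathcal S^d_{++}$ with $d$ even, and $\mathcal W:\mathcal S^2\to\mathcal S^d$ has the form

$$\mathcal WU=EUE^T+\eta\,\mathrm{tr}(U)I,\qquad E\in R^{d\times2},\quad EJ=JE,\quad \eta>0.$$

Note that $\mathcal W(RUR^T)=R(\mathcal WU)R^T$. We denote the adjoint of $\mathcal W$ by $\mathcal W^*$.

**Lemma 3.2.** *There are pumps for which the pair*

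$$\Big(\mathcal W^*\big(P^{-\gamma}[J,P]P^{-\gamma}\big),\ \ \mathcal W^*\big(P^{1-2\gamma}\big)\Big)\tag{3.3}$$

*is arbitrarily close to $(G,0)$.*

*Proof.* By continuity we may allow $\eta=0$. Taking direct sums of the matrices $P$ and stacking the matrices $E$ adds the pairs (3.3). Multiplying $E$ on the right by a scaled rotation scales and rotates them. It therefore suffices to approximate $(e_1e_1^T,0)$.

Choose orthonormal $q_1,q_2\in R^4$ with $q_1^TJq_2=\frac12$. The vectors $q_1,q_2,Jq_1,Jq_2$ have Gram determinant $\frac9{16}$, so they form a basis. For $\mu>1$ and $c>0$, define $v\in R^4$ by

$$q_1^Tv=c,\qquad q_2^Tv=c\mu^{\gamma-1/2},\qquad q_1^TJv=q_2^TJv=0.$$

Let $E=(v,Jv)$, so that $EJ=JE$. Let $P$ have eigenvalues $1$ and $\mu$ on $q_1$ and $q_2$, and eigenvalue $\lambda$ on their orthogonal complement.

We have $P^{-\gamma}[J,P]P^{-\gamma}=P^{-\gamma}JP^{1-\gamma}-P^{1-\gamma}JP^{-\gamma}$. Since $\gamma>1$, all powers of $P$ that occur are negative. Letting $\lambda\to\infty$, we find that (3.3) tends to

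$$\Big(c^2\,\frac{\mu-1}{\sqrt\mu}\,e_1e_1^T,\ \ 2c^2e_1e_1^T\Big).$$

Take $c^2=\sqrt\mu/(\mu-1)$ and let $\mu\to\infty$. □

Given a pump and $V\in\mathcal E$, put

$$D_j=P+\mathcal WV_j,\qquad \Gamma=\sum_{j=1}^2\big(V_j^{-\gamma}+\mathcal W^*(D_j^{-\gamma})\big)\succ0,\qquad \omega=\Gamma_{12}/\Gamma_{22}.$$

The *reduced system* is

$$V_j'=kV_j-\omega[J,V_j]+\Xi_j,\tag{3.4}$$

where $\Xi_j\in\mathcal S^2$ solves

$$V_j^{-\gamma}\Xi_jV_j^{-\gamma}+\mathcal W^*\Big(D_j^{-\gamma}\big(\mathcal W\Xi_j-kP+\omega[J,P]\big)D_j^{-\gamma}\Big)=0.\tag{3.5}$$

The operator acting on $\Xi_j$ in (3.5) is positive definite, so the solution exists and is unique.

**Lemma 3.3.** *There is a pump for which (3.4) points strictly inward on $\partial\mathcal E$.*

*Proof.* Take $(P,\mathcal W)$ from Lemma 3.2, and form (3.4) for the pump $(\tau P,\tau^{2\gamma-1}\mathcal W)$. Let $\tau\downarrow0$. Uniformly on $\mathcal E$, we have $D_j/\tau\to P$, and the contribution of the pump to $\Gamma$ is $O(\tau^{\gamma-1})$. Thus $\omega\to\omega_0$. The contribution of the pump to the operator acting on $\Xi_j$ is $O(\tau^{2\gamma-2})$. So (3.5) tends to

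$$V_j^{-\gamma}\Xi_jV_j^{-\gamma}=k\,\mathcal W^*(P^{1-2\gamma})-\omega_0\,\mathcal W^*\big(P^{-\gamma}[J,P]P^{-\gamma}\big).$$

By Lemma 3.2, the field (3.4) can therefore be made uniformly as close to (3.2) on $\mathcal E$ as we wish. Now apply Lemma 3.1. □

We fix such a pump $(P,\mathcal W)$ from now on.

### 3.2 Construction of the semidefinite program

Define the linear matrix function $B_0$ and the constant matrix $F$ by

$$B_0(z)=\begin{pmatrix}z&0&0\\0&Ez&\sqrt\eta\,(z_1I+z_2J)\end{pmatrix},\qquad F=0\oplus0\oplus\eta^{-1}P.$$

Since $z_1I+z_2J=rR$, we have

$$B_0B_0^T=zz^T\oplus\mathcal W(zz^T),\qquad B_0FB_0^T=0\oplus r^2RPR^T.\tag{3.6}$$

The next lemma uses the standard realization of rational matrix functions as Schur complements; compare [9].

**Lemma 3.4.** *There are a polynomial $\nu$ in $r^2$ with $\nu(0)=1$ and a symmetric affine matrix function $A(z)$ with $A(0)=I$ such that, for $B=(B_0,\,0)$,*

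$$BA^{-1}B^T=B_0(\nu I-r^{k-2}F)B_0^T+O(r^{k+2}).$$

*The remainder is analytic near $z=0$. The diagonal block of $A$ corresponding to $B_0$ is identically $I$.*

*Proof.* Call $N(z)$ realizable if $N=\tilde B\tilde A^{-1}\tilde B^T$ near $0$, with $\tilde B$ linear, $\tilde A$ symmetric and affine, and $\tilde A(0)=I$. Sums of realizable functions are realizable. If $N$ is realizable and $B_1$ is linear, then

$$B_1(I-N)^{-1}B_1^T=(B_1,\,0)\begin{pmatrix}I&\tilde B\\ \tilde B^T&\tilde A\end{pmatrix}^{-1}(B_1,\,0)^T\tag{3.7}$$

is realizable. Taking $B_1=z_1I$ and $B_1=z_2I$ shows that $r^2(I-N)^{-1}$ is realizable.

Choose $\mu$ with $F_1=\mu I-F\succeq0$. The functions $N_1=r^2F_1$ and $N_{i+1}=r^2(I-N_i)^{-1}$ are all realizable. By induction,

$$(I-N_i)^{-1}=\nu_iI+r^{2i}F_1+O(r^{2i+2}),$$

where $\nu_i$ is a polynomial in $r^2$ with $\nu_i(0)=1$. Take $2i=k-2$ and $\nu=\nu_i+\mu r^{k-2}$, and apply (3.7) with $N=N_i$ and $B_1=B_0$. □

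For $U\in\mathcal S^2$ let

$$L(z,U)=\begin{pmatrix}A(z)&B(z)^T\\ B(z)&U\oplus\mathcal WU\end{pmatrix}.$$

Our program, in the eight variables $(z,U_1,U_2)\in R^2\times\mathcal S^2\times\mathcal S^2$, is

$$\begin{array}{ll}\min& f=2\,\mathrm{tr}\,U_1-\mathrm{tr}\,U_2\\ s.t.& X=L(z,U_1)\oplus L(z,U_2)\oplus(1-\mathrm{tr}\,U_1-\mathrm{tr}\,U_2)\succeq0.\end{array}\tag{3.8}$$

The map $(z,U_1,U_2)\mapsto X$ is affine and injective, so (3.8) is a linear instance of (SDP). Feasibility implies $zz^T\preceq U_j$ and $\mathrm{tr}\,U_j\le1$, so $\mathcal F$ is compact. The point $(0,0,\frac12I)$ is feasible, so $f^*\le-1$. In particular, the origin is not optimal.

For $z\ne0$ we replace $U_j$ by the coordinate $V_j$ defined by

$$U_j=\nu zz^T+r^kRV_jR^T.$$

By Lemma 3.4 and (3.6), the Schur complement of $A$ in $L(z,U_j)$ is

$$C_j=r^kR\,(V_j\oplus D_j)\,R^T+O(r^{k+2}),\tag{3.9}$$

where the remainder is an analytic function of $z$ alone. For small $r_0$, the region

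$$\Omega=\{0<r<r_0,\ V\in\mathcal E\}$$

therefore lies in $\mathcal F^\circ$ and has nonempty relative interior. All estimates below hold as $r\to0$, uniformly in $\theta$ and $V\in\mathcal E$.

### 3.3 The metric near the boundary

We describe tangent vectors by $w=(\xi,\Xi_1,\Xi_2)$, where

$$\xi=(dr/r,\ d\theta)^T,\qquad \Xi_j=dV_j+k\xi_1V_j+\xi_2[J,V_j].\tag{3.10}$$

Thus $dz=rR\xi$ and $d(r^kRV_jR^T)=r^kR\,\Xi_jR^T$. Put

$$\Lambda=2r^{2-k(2-\gamma)},\qquad |w|_\Lambda^2=\Lambda\|\xi\|^2+\|\Xi_1\|^2+\|\Xi_2\|^2.$$

By (3.1) and $\gamma>1$,

$$\Lambda\to\infty,\qquad r\sqrt\Lambda\to0,\qquad \Lambda r^{k-2}=2r^{k(\gamma-1)}\to0.\tag{3.11}$$

**Lemma 3.5.** *On $\Omega$ we have $r^{2k(\gamma-1)}\|dX\|_X^2=\Lambda\,\xi^T\Gamma\xi+h(w,w)+O(r)|w|^2_\Lambda$, where*

$$h(w,w)=\sum_{j=1}^2\Big(\|\Xi_j\|_{V_j}^2+\big\|\mathcal W\Xi_j+k\xi_1P+\xi_2[J,P]\big\|_{D_j}^2\Big).$$

*Proof.* Fix $j$ and drop the index. Write $L=T(A\oplus C)T^T$ with $T=\begin{pmatrix}I&0\\ BA^{-1}&I\end{pmatrix}$. Differentiation gives

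$$dL=THT^T,\qquad H=\begin{pmatrix}dA&\beta^T\\ \beta&dC\end{pmatrix},\qquad \beta=dB-BA^{-1}dA.$$

We first show that

$$\|dL\|_L=(1+O(r))\,\|H\|_{I\oplus C}.\tag{3.12}$$

Since $L=(I\oplus0)+O(r)$, spectral splitting [11] gives $L=Q(\bar A\oplus\bar C)Q^T$, where $Q=I+O(r)$ is orthogonal and $\bar A=I+O(r)$. The matrix $Y=Q^TT=I+O(r)$ satisfies $Y(A\oplus C)Y^T=\bar A\oplus\bar C$. The $(2,1)$ block of this identity is

$$Y_{21}AY_{11}^T+Y_{22}CY_{12}^T=0.$$

Hence $Y_{21}=O(r^{k+1})$, and the $(2,2)$ block then gives $\bar C=C+O(r^{k+1})$. By (3.9), $C/r^k$ stays in a compact set of positive definite matrices. It follows that

$$M:=(\bar A\oplus\bar C)^{-\gamma/2}\,Y\,(I\oplus C)^{\gamma/2}=I+O(r).$$

Here the $(2,1)$ block is $O(r^{1+k-k\gamma/2})$, which is $O(r)$ because $\gamma<2$. Finally,

$$\|dL\|_L=\big\|M(I\oplus C)^{-\gamma/2}H(I\oplus C)^{-\gamma/2}M^T\big\|,$$

which proves (3.12).

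Now $\|H\|^2_{I\oplus C}=\|dA\|^2+2\|C^{-\gamma/2}\beta\|^2+\|dC\|_C^2$. We have $\beta=B(dz)+O(r^2\|\xi\|)$. So (3.6) and (3.9) give

$$2\|C^{-\gamma/2}\beta\|^2=2r^{2-k\gamma}\Big(\xi^T\big(V^{-\gamma}+\mathcal W^*(D^{-\gamma})\big)\xi+O(r)\|\xi\|^2\Big).$$

Differentiating (3.9) gives

$$dC=r^kR\Big(\Xi\oplus\big(\mathcal W\Xi+k\xi_1P+\xi_2[J,P]\big)+O(r^2\|\xi\|)\Big)R^T.$$

These two expressions yield the stated main terms. The terms $\|dA\|^2$ and the scalar block of (3.8) contribute $O\big(r^2\|\xi\|^2+r^{2k}\sum_j\|\Xi_j\|^2\big)$ to $\|dX\|^2_X$. This is absorbed in the error term. □

### 3.4 Convergence of trajectory (1.2) to a non-optimal point

**Theorem 3.6.** *If $r_0$ is small enough, every solution of (1.2) for problem (3.8) that starts in $\Omega$ converges to the non-optimal point $(z,U_1,U_2)=(0,0,0)$.*

*Proof.* In the coordinates (3.10),

$$df=2r^2(1+O(r^2))\,\xi_1+r^k(2\,\mathrm{tr}\,\Xi_1-\mathrm{tr}\,\Xi_2).$$

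Polarize the identity of Lemma 3.5. A suitable positive multiple $w$ of $-\mathrm{grad}f$ then satisfies, for every tangent vector $\tilde w=(\tilde\xi,\tilde\Xi)$,

$$\Lambda\,\tilde\xi^T\Gamma\xi+h(w,\tilde w)=-\Lambda\tilde\xi_1+O(\Lambda r^{k-2})\|\tilde\Xi\|+O(r)|w|_\Lambda|\tilde w|_\Lambda.\tag{3.13}$$

We test (3.13) in three ways, using (3.11) each time.

First, $\tilde w=w$ gives $|w|_\Lambda=O(\sqrt\Lambda)$, and so $\xi=O(1)$.

Next, $\tilde w=(0,\tilde\Xi)$ gives, for $j=1,2$,

$$V_j^{-\gamma}\Xi_jV_j^{-\gamma}+\mathcal W^*\Big(D_j^{-\gamma}\big(\mathcal W\Xi_j+k\xi_1P+\xi_2[J,P]\big)D_j^{-\gamma}\Big)=O\big(\Lambda r^{k-2}+r\sqrt\Lambda\big)=o(1).\tag{3.14}$$

In particular, $\Xi_j=O(1)$.

Finally, taking $\tilde w=(\tilde\xi,0)$ and dividing by $\Lambda$ gives $\Gamma\xi=-e_1+o(1)$. Hence $\xi_1$ is negative and bounded away from zero, and $\xi_2/(-\xi_1)=\omega+o(1)$.

Thus $\dot r<0$ on $\Omega$, and we may use $-\log r$ as time. This amounts to dividing $w$ by $-\xi_1$, after which $\xi=(-1,\omega+o(1))^T$. By (3.10) and (3.14), $V$ obeys the reduced system (3.4)–(3.5) up to an error $o(1)$. For small $r_0$, Lemma 3.3 shows that $V$ cannot leave $\mathcal E$. So $\Omega$ is forward invariant.

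By Theorem 2.1 the solution exists for all $t\ge0$. For each $r_1>0$, the function $\dot r$ is bounded above by a negative constant on the compact set $\{r_1\le r\le r(0),\ V\in\mathcal E\}$. Therefore $r(t)\to0$. Since $V$ stays bounded, $U_1$ and $U_2$ tend to $0$ as well. Hence $f(X(t))\to0$, whereas $f^*\le-1$. □

## 4 Two Small Examples for $\gamma<1$

Let $\frac12\le\gamma<1$. The first example completes the proof of Theorem 1.2(b).

**Example 4.1.**

$$\min\{X_{22}:\ \mathrm{tr}\,X=2,\ X\succeq0\},\qquad X\in\mathcal S^2.$$

Here $f^*=0$. Write $X_{22}=1-r\cos\theta$ and $X_{12}=r\sin\theta$ with $0\le r<1$, and put $m(r)=(1+r)^{-2\gamma}+(1-r)^{-2\gamma}$. The metric is $m(r)\,dr^2+2r^2(1-r^2)^{-\gamma}d\theta^2$, so (1.2) becomes

$$\dot r=\frac{\cos\theta}{m(r)},\qquad \dot\theta=-\frac{(1-r^2)^\gamma}{2r}\sin\theta.$$

Since $|\dot r|\le(1-r)^{2\gamma}\le1-r$, the solution stays interior for all $t\ge0$. Differentiation shows that $X_{12}\,e^{\Psi(r)}$ is constant, where

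$$\Psi(r)=\int_0^r\Big[\Big(\frac{1+s}{1-s}\Big)^{\gamma}+\Big(\frac{1-s}{1+s}\Big)^{\gamma}-2\Big]\frac{ds}{2s}.$$

The integrand is nonnegative, and $\Psi(1)<\infty$ because $\gamma<1$. Therefore

$$f(X(t))\ge\tfrac12X_{12}(t)^2\ge\tfrac12e^{-2\Psi(1)}X_{12}(0)^2.$$

The optimal value is missed from every non-diagonal starting point.

The second example shows that equality constraints are not needed for failure in this range.

**Example 4.2.**

$$\min\big\{\tfrac12\|X-\mathrm{diag}(1,-1)\|^2:\ X\succeq0\big\}.$$

The unique optimal solution is $\mathrm{diag}(1,0)$. For $X=R\,\mathrm{diag}(\lambda_1,\lambda_2)R^T$, system (1.2) reads

$$\dot\lambda_1=-\lambda_1^{2\gamma}(\lambda_1-\cos2\theta),\qquad \dot\lambda_2=-\lambda_2^{2\gamma}(\lambda_2+\cos2\theta),\qquad \dot\theta=-\frac{(\lambda_1\lambda_2)^\gamma\sin2\theta}{\lambda_1-\lambda_2}.$$

The open set $\{0<\theta<\frac\pi6,\ \frac12<\lambda_1<1,\ 0<\lambda_2<\frac14\}$ is forward invariant. On it, $\dot\theta\ge-8\lambda_2^\gamma\theta$ and $\dot\lambda_2\le-\frac12\lambda_2^{2\gamma}$. The second inequality gives

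$$\int_0^\infty\lambda_2^\gamma\,dt\le2\int_0^{1/4}\lambda^{-\gamma}d\lambda<\infty.$$

So $\theta$ stays bounded away from zero, and no cluster point is optimal.

## 5 Conclusions

Among the exponents $\gamma\ge\frac12$, exactly $\gamma=1$ and $\gamma\ge2$ make system (1.2) reach the optimal value from every interior point of every program satisfying Assumption 1.1. In particular, every positive integer exponent is valid, while $\gamma=\frac12$ and $\gamma=\frac32$ are not. The interval $(1,2)$ is recovered by the symmetrization of Corollary 2.8.

Two questions are not settled here. For $\gamma\ge2$, our results give convergence of $X(t)$ to a single point only when the optimal solution is unique. For $1<\gamma<2$, our example uses equality constraints, and we do not know whether failure is possible for a convex quadratic objective under the constraint $X\succeq0$ alone.
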